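\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{theomain}{Theorem}
\renewcommand{\thetheomain}{\Alph{theomain}}
\newtheorem{hypo}{Assumption}

\newcommand{\fX}{\mathscr{X}}
\newcommand{\Lo}{\mathrm{L}_0}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Short proofs of Kloeckner's effective concentration and gap estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the principal statements in
Kloeckner's note \cite{Toy}. His three spectral gap estimates on the hypercube
all follow from one identity for the discrete gradient, with no coupling and
no counting of paths. His two concentration inequalities follow from Markov's
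inequality applied to an explicit product, with no perturbation theory of
operators. In every case the conclusion is a little stronger than the
original one.
\end{abstract}

We keep the setting of \cite{Toy}. A Markov chain $(X_k)_{k\ge0}$ on a general
state space $\Omega$ has transition kernel $(m_x)_{x\in\Omega}$, stationary
probability $\mu_0$ and arbitrary initial law $\mu$. Its averaging operator
and its empirical averages are
\[
\Lo f(x)=\int f\,\mathrm{d}m_x,\qquad
\hat\mu_n(f)=\frac1n\sum_{k=1}^n f(X_k).
\]

\begin{hypo}\label{hypo:X}
The observable $\varphi\neq0$ lies in a Banach space $\fX$ of measurable real
functions which contains the constant $\one$, is closed under products, and
satisfies $\|\one\|=1$, $\|f\|_\infty\le\|f\|$ and $\|fg\|\le\|f\|\|g\|$.
\end{hypo}

\begin{hypo}\label{hypo:L}
The operator $\Lo$ has norm $1$ on $\fX$ and is contracting with gap
$\delta_0\in(0,1]$: on some closed hyperplane $G_0$ one has
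$\|\Lo f\|\le(1-\delta_0)\|f\|$.
\end{hypo}

The next two statements contain Theorems A and B of \cite{Toy}. They have
smaller front constants and hold for every $n$.

\begin{theomain}\label{theo:A}
Under Assumptions \ref{hypo:X} and \ref{hypo:L}, let $n\ge1$, $a>0$ and
$\alpha=a/\|\varphi\|$. Then
\[
\pr_\mu\big[|\hat\mu_n(\varphi)-\mu_0(\varphi)|\ge a\big]
\le 2.4\exp\Big(-n\delta_0
\min\Big(\frac{\alpha^2}{8+2\alpha},\frac{\alpha}{24}\Big)\Big).
\]
\end{theomain}

\begin{theomain}\label{theo:B}
Under Assumptions \ref{hypo:X} and \ref{hypo:L}, let $n\ge1$,
$U\ge\sigma^2(\varphi)$ and
$0<a\le\frac{U}{\|\varphi\|}\cdot\frac{\delta_0^2}{12+13\delta_0}$. Then
\[
\pr_\mu\big[|\hat\mu_n(\varphi)-\mu_0(\varphi)|\ge a\big]
\le 2.45\exp\Big(-n\Big(\frac{a^2}{2U}
-10(1+\delta_0^{-1})^2\frac{\|\varphi\|^3a^3}{U^3}\Big)\Big).
\]
\end{theomain}
Here $\sigma^2(\varphi)=\mu_0(\bar\varphi^2)
+2\sum_{k\ge1}\mu_0(\bar\varphi\,\Lo^k\bar\varphi)$ is the dynamical variance,
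with $\bar\varphi=\varphi-\mu_0(\varphi)$.

Kloeckner takes his two inequalities from his article \cite{Eff}. The main
theorem proved in the note itself is \cite[Theorem 3.2]{Toy}, which verifies
the two assumptions, with explicit gaps, for three norms on the hypercube. We
reprove it in Section \ref{sec:cube}, by an argument that can be read
independently of the rest. Theorems \ref{theo:A} and \ref{theo:B} are proved
in Section \ref{sec:conc}. The other two gap computations of \cite{Toy}, for
Doeblin chains and Bernoulli convolutions, already take only a few lines, and
we have no simplification to offer for them.

\section{Preliminary lemma}

Our only probabilistic tool is the martingale of Donsker and Varadhan
\cite{DV}; see Cerf \cite{Cerf} for another non-asymptotic use of it.

\begin{lemm}\label{lemm:DV}
Let $h:\Omega\to\mathbb R$ be measurable, with $|h-1|\le s<1$. For all
$n\ge1$ and $c\in\mathbb R$,
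\[
\pr_\mu\Big[\hat\mu_n\Big(\log\frac{h}{\Lo h}\Big)\ge c\Big]
\le\frac{1+s}{1-s}\,e^{-nc}.
\]
\end{lemm}

\begin{proof}
By successive conditioning, $M=\prod_{k=1}^n h(X_{k+1})/\Lo h(X_k)$ has
expectation $1$. On the event in question,
$e^{nc}\le M\,h(X_1)/h(X_{n+1})\le\frac{1+s}{1-s}M$. Apply Markov's inequality.
\end{proof}

We shall build $h$ from solutions of the Poisson equation. Under our
assumptions,
\begin{equation}\label{eq:Poisson}
\text{each } f\in\ker\mu_0 \text{ equals } g-\Lo g
\text{ for some } g\in\fX \text{ with } \|g\|\le\|f\|/\delta_0 .
\end{equation}
Indeed, the hyperplane Kloeckner intends is $G_0=\ker\mu_0$
\cite[Remark 2.5]{Eff}. It is invariant, so that one can take
$g=\sum_{k\ge0}\Lo^kf$. This also gives
$\sigma^2(f)=2\mu_0(fg)-\mu_0(f^2)$.\footnote{Both facts survive if $G_0$ is
allowed to be any closed hyperplane. On $G_0$ we have
$\|g-\Lo g\|\ge\delta_0\|g\|$, so $I-\Lo$ has kernel $\mathbb R\one$ and closed
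range $(I-\Lo)G_0$. It is the limit of the invertible operators $I-\rho\Lo$ as
$\rho\uparrow1$, and the index of semi-Fredholm operators is locally constant.
Its range is thus a hyperplane, necessarily $\ker\mu_0$, which gives
\eqref{eq:Poisson}. As $g-\mu_0(g)$ lies in this range, the Ces\`aro means of
$\Lo^kg$ tend to $\mu_0(g)$. Ces\`aro summation of the series defining
$\sigma^2(f)$ then gives the formula.}

\section{Chains with a contracting averaging operator}\label{sec:conc}

By homogeneity we assume $\|\varphi\|=1$. Set
\[
m=\mu_0(\varphi),\quad r=|m|\le1,\quad f=\varphi-m,\quad
D=1/\delta_0\ge1,\quad B=(1+r)D.
\]
Then $\|f\|\le1+r$, and \eqref{eq:Poisson} provides $g$ with $g-\Lo g=f$ and
$\|g\|\le B$. Expanding $(1\mp\varphi)(1\pm m)\ge0$ gives
\begin{equation}\label{eq:chord}
|f|\le 1-m\varphi=1-r^2-mf.
\end{equation}
We only treat the event $\hat\mu_n(f)\ge a$. Replacing $\varphi$ by $-\varphi$
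handles the other tail and doubles the front constant.

\subsection{The general bound}

\begin{proof}[Proof of Theorem \ref{theo:A}]
Take $s=\min(a/4,1/11)$ and $h=1+sg/B$. Then $|h-1|\le s$, and
\[
\log\frac h{\Lo h}\ \ge\ 1-\frac{\Lo h}h\ =\ \frac sB\cdot\frac fh
\ \ge\ \frac sB\cdot\frac{f-s|f|}{1-s^2},
\]
since the last fraction is $f/(1+s)$ where $f\ge0$ and $f/(1-s)$ where $f<0$.
Suppose $\hat\mu_n(f)\ge a$. Using \eqref{eq:chord}, then $s(1+r)\le a/2$, and
finally $r\le(1+r)/2$, we get
\[
\hat\mu_n(f-s|f|)\ge(1-sr)a-s(1-r^2)
\ge\Big(\frac{1+r}2-sr\Big)a\ge\frac{(1+r)(1-s)}2\,a .
\]
Consequently
\[
\hat\mu_n\Big(\log\frac h{\Lo h}\Big)\ge\frac{\delta_0\,sa}{2(1+s)}
=\delta_0\min\Big(\frac{a^2}{8+2a},\frac a{24}\Big).
\]
Lemma \ref{lemm:DV} concludes, as $2(1+s)/(1-s)\le2.4$.
\end{proof}

For comparison, the bounds in \cite[Theorem A]{Toy} are
\[
2.488\exp\Big(-\frac{n\delta_0\,a^2}{8.324+13.44\delta_0}\Big)
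\quad\text{and}\quad
2.624\exp\Big(-n\delta_0\,
\frac{0.98\,\delta_0(a-0.254\delta_0)}{12+13\delta_0}\Big),
\]
for $a\le\delta_0/3$ and $a>\delta_0/3$ respectively. In the first range our
minimum is $a^2/(8+2a)\ge a^2/(8+\delta_0)$. In the second, the last fraction
displayed is at most $a/25$, and also at most
$\delta_0(a-\delta_0/4)/12\le a^2/12$, while our minimum is at least
$\min(a^2/9,a/24)$. Both bounds therefore follow from ours. Note that products
in $\fX$ played no role.

\subsection{The bound with the dynamical variance}

To make the variance appear, we add a second-order term to $h$.

\begin{proof}[Proof of Theorem \ref{theo:B}]
Let
\[
q=fg-\tfrac12f^2=\tfrac12f\,(g+\Lo g)=\tfrac12\big(g^2-(\Lo g)^2\big),
\qquad v=\mu_0(q)=\tfrac12\sigma^2(\varphi).
\]
The three expressions for $q$ give in turn $v\le(1-r^2)B$ (by
\eqref{eq:chord}), $\|q\|\le(1+r)B$, and $v\ge0$ (by Jensen's inequality).
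By \eqref{eq:Poisson} there is $w$ with $w-\Lo w=q-v$ and
$\|w\|\le(2-r)B^2$. Hence
\[
v\le2D,\qquad |w|\le4D^2,\qquad
|fw|+v|g|\le(1+r)^3(3-2r)D^2\le9D^2,
\]
the last polynomial in $r$ being largest at $r=7/8$.

Put $t=a/U\le1/(12D^2+13D)$, $u=g+tw$ and $h=1+tu$. Then $|tw|\le\frac13$,
$|u|\le2D+\frac13$ and $|h-1|\le\frac1{10}$. The two Poisson equations give
\[
\Lo h=h-tf-t^2(q-v)=h\big(1-tf+\tfrac12t^2f^2+t^2v\big)+t^3R,
\]
where $R=fw-u(\frac12f^2+v)$ satisfies $|R|\le9D^2+5D+1$. Divide by
$h\ge\frac9{10}$, and use $1-x+x^2/2\le e^{-x}+|x|^3/6$ with $x=tf$ and
$|f|\le2$. This yields
\[
\frac{\Lo h}h\le e^{-tf}+t^2v+Kt^3,\qquad K=10D^2+6D+3\le\frac1t .
\]
Since $t\le1/25$ we have $e^{tf}\le1+3t$, so that
\[
e^{tf}\,\frac{\Lo h}h\le1+t^2v+(K+6D+3)t^3
\le\exp\big(\tfrac12t^2U+10(1+D)^2t^3\big).
\]
Thus $\hat\mu_n(f)\ge a$ forces
$\hat\mu_n(\log(h/\Lo h))\ge ta-\frac12t^2U-10(1+D)^2t^3$.
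Lemma \ref{lemm:DV} with $s=1/10$ concludes, as $22/9<2.45$.
\end{proof}

The exponent is that of \cite[Theorem B]{Toy}. There the front constant is
$2.637$, one needs $n\ge60/\delta_0$, and $a$ is confined to the smaller range
$a\le\frac U{\|\varphi\|}\log\big(1+\frac{\delta_0^2}{12+13\delta_0}\big)$.

The proofs in \cite{Eff} control the leading eigenvalue of a weighted operator,
its eigenprojection and the remaining part of the operator, using effective
perturbation theorems from a separate paper. Lemma \ref{lemm:DV} needs only an
approximate eigenfunction, and this is where the saving comes from. Building
one from Poisson equations is the classical perturbed test function idea
\cite{PSV}. Glynn and Ormoneit \cite{GO} also obtain concentration from the
Poisson equation, through an additive martingale, but their exponent is
quadratic in the gap. Short proofs of related inequalities were recently given
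by Huang and Li \cite{HL}, Kachaiev \cite{Kac} and Zhu \cite{Zhu}. Those are
set in $L^2(\mu_0)$, with an initial law having a density, so they do not cover
Theorems \ref{theo:A} and \ref{theo:B}.

\section{Discrete hypercube}\label{sec:cube}

Let now $\Omega=\{0,1\}^N$, with the uniform measure $\mu_0$. Write $x^{i,b}$
for the word $x$ with its $i$-th letter set to $b$, and
\[
P_if(x)=\tfrac12\big(f(x^{i,1})+f(x^{i,0})\big),\qquad
\partial_if(x)=f(x^{i,1})-f(x^{i,0}).
\]
The lazy random walk has averaging operator $\Lo=\frac1N\sum_iP_i$.

\subsection{Spectral gap estimates}

The Lipschitz constant for the Hamming metric and Kloeckner's local total
variation both measure the gradient
$\nabla f=(\partial_1f,\dots,\partial_Nf)$:
\[
\Lip(f)=\max_x|\nabla f(x)|_{\ell^\infty},\qquad
W(f)=\max_x|\nabla f(x)|_{\ell^1}\le N\Lip(f).
\]
The norms $\|f\|_L$, $\|f\|_{dL}$ and $\|f\|_W$ of \cite{Toy} are
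$\|f\|_\infty+V(f)$ with $V=\Lip$, $V=N\Lip$ and $V=W$ respectively.

\begin{theo}\label{theo:cube}
Let $N\ge1$. For each of $\|\cdot\|_L$, $\|\cdot\|_{dL}$ and $\|\cdot\|_W$, the
real functions on $\{0,1\}^N$ form a Banach algebra, $\|\one\|=1$, and $\Lo$
has operator norm $1$. On $\ker\mu_0$, the operator $\Lo$ is contracting with
respective gaps
\[
\frac2{N(N+1)},\qquad\frac2{3N-1},\qquad\frac2{3N-1}.
\]
\end{theo}

These numbers are at least the gaps $1/N^2$, $1/(2N-1)$ and $1/(4N-1)$ of
\cite[Theorem 3.2]{Toy}.

\begin{proof}
Let $\theta=1-1/N$. We have $\partial_iP_j=P_j\partial_i$ for $j\neq i$, while
$\partial_iP_i=0$ and $P_i\partial_i=\partial_i$. Averaging over $j$ gives
\begin{equation}\label{eq:comm}
\nabla\Lo f=\big(\Lo-\tfrac1N\big)\nabla f .
\end{equation}
For $N=1$ both sides vanish. For $N\ge2$, the matrix $\Lo-\frac1N I$ has
nonnegative entries, because $\Lo$ has diagonal $\frac12$, and its rows sum to
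$\theta$. By the triangle inequality in $\ell^\infty$ or $\ell^1$, all three
seminorms thus satisfy
\[
V(\Lo f)\le\theta\,V(f).
\]

Since $f-P_if=\pm\frac12\partial_if$, we have $|f-\Lo f|\le W(f)/(2N)$. The
iterates $\Lo^kf$ tend to $\mu_0(f)$, as they keep the same mean and their
gradients tend to $0$. Telescoping,
\begin{equation}\label{eq:tele}
\|f-\mu_0(f)\|_\infty\le\sum_{k\ge0}\frac{W(\Lo^kf)}{2N}
\le\frac{W(f)}{2N(1-\theta)}=\frac{W(f)}2 .
\end{equation}

On $\ker\mu_0$ we therefore have $\|\cdot\|_\infty\le CV$, with $C=N/2$, $1/2$
and $1/2$ respectively. For $f\in\ker\mu_0$, the number $\|\Lo f\|_\infty$ is
then at most $\|f\|_\infty$ and at most $C\theta V(f)$. Average these bounds
with weights $1-\delta$ and $\delta=(1-\theta)/(1+C\theta)$:
\[
\|\Lo f\|\le(1-\delta)\|f\|_\infty+(\delta C+1)\theta\,V(f)=(1-\delta)\|f\|.
\]
The three values of $\delta$ are the announced gaps.

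Finally $\|\one\|=1$, and $\Lo$ has norm $1$ since it fixes $\one$ and
increases neither $\|\cdot\|_\infty$ nor $V$. The pointwise bound
$|\partial_i(fg)|\le\|f\|_\infty|\partial_ig|+\|g\|_\infty|\partial_if|$ gives
$V(fg)\le\|f\|_\infty V(g)+\|g\|_\infty V(f)$, hence $\|fg\|\le\|f\|\|g\|$.
\end{proof}

The proof in \cite{Toy} quotes the contraction of $\Lip$ from \cite{Oll}, where
it comes from a coupling, and treats $W$ by a separate computation that gives
the factor $1-1/(2N)$. Its hardest ingredient is Petrov's inequality
$\max f-\min f\le W(f)$ \cite{Pet}, proved by a weighted count over the $N!$
monotone paths. That inequality is not needed here, and it is in fact an
immediate consequence of \eqref{eq:tele}.

The ingredients of our proof have well-known antecedents. Identity
\eqref{eq:comm} is the discrete-time form of the standard commutation between
gradient and heat semigroup on the cube; see Chafa\"i and Joulin \cite{CJ} for
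such relations for birth--death processes. The sum \eqref{eq:tele} is the
argument of Ollivier's $L^1$ Bonnet--Myers theorem \cite{Oll}, applied to $W$
instead of a Lipschitz constant. Combining the two bounds on
$\|\Lo f\|_\infty$ is Kloeckner's idea \cite[Lemma 1.1]{Toy}; we only replaced
his optimization by an average.

The gaps in Theorem \ref{theo:cube} are asymptotically optimal. For $N\ge6$,
let $f(x)$ be $\sum_ix_i-N/2$ truncated to the interval $[1-N/2,N/2-1]$. Then
$\mu_0(f)=0$, $\Lip(f)=1$, $W(f)=N$ and
$\|\Lo f\|_\infty=\|f\|_\infty=N/2-1$. At a word with three $1$'s,
\eqref{eq:comm} gives $\nabla\Lo f=(\theta,\dots,\theta)$, so that
$V(\Lo f)=\theta V(f)$. The gaps on $\ker\mu_0$ thus cannot exceed $2/N^2$,
$2/(3N-2)$ and $2/(3N-2)$.

\subsection{Concentration inequalities}

Inserting $\delta_0=2/(3N-1)$ in Theorem \ref{theo:A} gives the following.

\begin{coro}
For the lazy walk on $\{0,1\}^N$ with any initial law, all $n\ge1$ and all
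$0<a\le\|\varphi\|_W/3$,
\[
\pr_\mu\big[|\hat\mu_n(\varphi)-\mu_0(\varphi)|\ge a\big]
\le2.4\exp\Big(-\frac{na^2}{13N\|\varphi\|_W^2}\Big).
\]
\end{coro}

The two test observables of \cite{Toy}, the proportion of $1$'s and the
indicator of a facet, have $\|\varphi\|_W=2$. We recover for them the running
time $O(N/a^2)$, now in a range of $a$ that does not depend on the dimension,
where \cite{Toy} needs $a\lesssim1/N$. For the first observable, the bound
$O(N+1/a^2)$ of Joulin and Ollivier \cite{JO}, which uses a burn-in, remains
better.

\end{document}
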